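# CONFIDENCE BANDS FOR CONDITIONAL QUANTILE FUNCTIONS WHOSE COVERAGE NEEDS NO SMOOTHNESS: THE ROLE OF INDECOMPOSABLE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz and Krishnamurthy (2017) construct a pointwise confidence band for a conditional quantile function $g$ when the error is independent of the covariate. Their coverage statement is asymptotic, concerns a fixed smooth $g$, and exempts a fraction $\xi$ of covariate values. This paper asks whether such a statement can hold in finite samples for every measurable $g$, given only an upper bound $M$ on the unknown error density.

Suppose that the true $g$ is continuous, the design density is bounded away from zero and infinity, and the error density is continuous and positive at zero. Then bands with this guarantee can have vanishing length for every $\xi>0$ if and only if the error distribution is not the convolution of a nondegenerate distribution and a density bounded by $M$. The condition fails for normal densities whose maximum is below $M$. It holds on a dense $G_\delta$ set of twice continuously differentiable densities.

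For each $k\in(2,3]$, we construct a dense set of compactly supported densities of Hölder smoothness $k$ at which the length is at most of order $n^{-\min(2/5,\,1/k)}$, up to logarithms, whenever $g''$ is bounded. No compactly supported density of that smoothness with maximum below $M$ permits length $o(n^{-1/k})$. Among such densities, $5/2$ is therefore the greatest smoothness at which the usual exponent $2/5$ can be retained.

**Key words:** Quantile regression; honest confidence band; indecomposable distribution; lower bound

## 1. INTRODUCTION

The subject of this paper is the model

$$Y=g(X)+\varepsilon;\qquad P(\varepsilon\le 0)=\tau, \tag{1.1}$$

in which $0<\tau<1$, and $\varepsilon$ is independent of $X$ and has an unknown distribution $F$. Horowitz and Krishnamurthy (2017) (hereinafter HK), building on Hall and Horowitz (2013), propose a band for $g$ whose length is of order $n^{-2/5}$. It is designed to cover $g(x)$ with probability at least $1-\alpha$ at all but a fraction $\xi$ of the points $x$. It uses no bound on the derivatives of $g$. However, its justification holds a smooth $g$ fixed as $n\to\infty$, so the sample size needed for coverage depends on the unknown function.

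We investigate whether this dependence can be removed entirely. Let $\mathcal F_M$ be the set of distributions that assign probability $\tau$ to $(-\infty,0]$ and have a density bounded by a known constant $M$. Let $P_X$ be the distribution of $X$. A band assigns a data-dependent interval $C(x)$ to each $x$. Call it *honest* if

$$P_X\{x:\ P_{g,F}[g(x)\in C(x)]<1-\alpha\}\le\xi \tag{1.2}$$

for every Borel function $g$ and every $F\in\mathcal F_M$. The question is how short an honest band can be when the true $g$ happens to be smooth.

Earlier results suggest that it cannot be short. Low (1997) and Genovese and Wasserman (2008) show that intervals and bands with no exceptional points cannot adapt to smoothness. Cai, Low, and Ma (2014) allow a small uncovered set in the Gaussian white noise model and obtain adaptation over a limited range of smoothness. Without smoothness assumptions, Li (1989) shows that a confidence ball must have root-mean-square radius of order at least $n^{-1/4}$, even for normal errors of known variance. Baraud (2004) shows that uncertainty about the variance makes matters worse. Barber (2020), for binary regression, and Medarametla and Candès (2021), for the conditional median, give lower bounds for distribution-free intervals that do not decrease with $n$.

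The independence in (1.1) changes the answer, which turns out to depend on the convolution factors of $F$. Under mild conditions on the design and on $F$ near zero (Assumptions 1 and 2 below), we prove the following.

1. At a continuous $g$, honest bands can shrink for every $\xi>0$ exactly when $F$ is not the convolution of a nondegenerate distribution and a member of $\mathcal F_M$. A single construction, which does not use $F$, shrinks in all such cases.
2. This condition holds for a topologically generic twice continuously differentiable error density. It fails for the normal errors of HK's experiments if $M$ exceeds the maximum of their density. For the median with normal errors, we find the smallest limiting length exactly.
3. At a dense set of error densities that satisfy HK's assumptions, the honest band has length $O_p[(\log n/n)^{2/5}]$ whenever $g''$ is bounded. This is HK's rate up to a logarithm, and it is faster than the $n^{-1/4}$ limit for known normal errors. These densities can have any Hölder smoothness in $(2,5/2)$. The rate is impossible if the density is uniformly continuous, has $L_1$ smoothness above $5/2$, and has maximum below $M$.

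Several ingredients come from earlier work. Robins and van der Vaart (2006) use a second sample to bound the error of an estimator. Donoho (1988) obtains one-sided bounds by optimizing a semicontinuous functional over a confidence set of distributions. Our use of replicated estimates resembles that of Kuchibhotla, Balakrishnan, and Wasserman (2024). The lower bounds use a rapidly varying function to imitate noise, as in Barber (2020).

Forcing indecomposability through gaps in the support is classical (Linnik and Ostrovskii 1977). Parthasarathy, Ranga Rao, and Varadhan (1962) proved that indecomposable distributions are generic in weaker topologies than ours. Schwarz and Van Bellegem (2010) and Delaigle and Hall (2016) use support gaps and indecomposability, respectively, for identification in deconvolution. To our knowledge, the characterization of honest bands and the rates given here are new.

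Section 2 describes the band. Section 3 states the theorems, and Section 4 gives examples. Section 5 concludes. Section 6 is an appendix containing the proofs.

## 2. INFORMAL DESCRIPTION OF THE METHOD

Let $\hat g$ be an estimate of $g$, and let $(Y,X)$ be a new observation. Its residual is

$$Y-\hat g(X)=[g(X)-\hat g(X)]+\varepsilon .$$

Given $\hat g$, the two terms on the right are independent, however irregular $g$ may be. The distribution of the estimation error across values of $X$ is therefore a convolution factor of the residual distribution. The latter can be estimated. If all its admissible factors are concentrated near zero, then $\hat g$ is close to $g$ at most points.

We use the same symbol for a distribution and its distribution function. For a distribution $G$, define

$$a(G)=\inf\{u: G(-\infty,u]\ge\xi/2\},\qquad b(G)=\sup\{u: G[u,\infty)\ge\xi/2\}.$$

The interval $[a(G),b(G)]$ has $G$-probability at least $1-\xi$. Let $\|\cdot\|$ denote the supremum norm, and take $X$ to lie in $[0,1]$.

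### 2.1 The Procedure

**Step 1:** *Compute pilot estimates.* Let $B=\lceil 2/\alpha\rceil$ and $n\ge 2B$. Form $B$ disjoint groups of $\lfloor n/(2B)\rfloor$ observations. Apply the same estimator to each group to obtain bounded functions $\hat g_1,\dots,\hat g_B$. Set $D=\max_i\|\hat g_i-\hat g_1\|$.

Any estimator may be used. Unless stated otherwise, we use the following one. Divide $[0,1]$ into $\lceil(n/\log n)^{1/5}\rceil$ intervals of equal length $h$, and divide each interval into thirds. For a third $I$ and a function $\gamma$, let $S_I(\gamma)$ be the average of $1\{Y_i\le\gamma(X_i)\}-\tau$ over the group's observations in $I$, or zero if there are none. On each interval, choose the line with rational coefficients that minimizes the largest of the three values $|S_I|$. Break ties by a fixed enumeration.

**Step 2:** *Compute residuals.* Let $\hat H$ be the empirical distribution of $Y_i-\hat g_1(X_i)$ over the remaining $n_0\ge n/2$ observations.

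**Step 3:** *Find the factors that are compatible with the residuals.* Let $\Gamma$ be the set of multiples of $2^{-\lceil\log_2n\rceil}$ in $[-n,n]$. Let $\mathcal A$ consist of the closed half-lines with endpoint in $\Gamma$ and the sets

$$\bigcup_{i=0}^{m-1}[y+it,\ y+it+s];\qquad y,s,t\in\Gamma,\quad s,t>0,\quad 1\le m\le n .$$

Set $t_n^2=n_0^{-1}\log(4n|\mathcal A|/\alpha)$, which is of order $\log n/n$. Call a pair of distributions $(G,Q)$ *feasible* if $Q\in\mathcal F_M$ and

$$\max_{A\in\mathcal A}\left|\sqrt{(G*Q)(A)}-\sqrt{\hat H(A)}\right|\le t_n .$$

**Step 4:** *Construct the band.* Let $\hat a=\inf a(G)$ and $\hat b=\sup b(G)$, both taken over feasible pairs. The band is

$$\hat C(x)=[\hat g_1(x)+\hat a-2D,\ \ \hat g_1(x)+\hat b+2D].$$

If no pair is feasible, set $\hat C(x)=\mathbb R$.

### 2.2 Heteroskedasticity and the Roles of $M$ and $\xi$

Some restriction like the bound $M$ is necessary. Without it, all the apparent noise could be variation in $g$. Lemma 6.2, with $G=F$ and $Q$ nearly degenerate, then shows that no band can shrink. The same applies to HK's heteroskedastic model $Y=g(X)+\sigma(X)\varepsilon$ if $\sigma$ may be arbitrarily small.

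The exceptional set is also necessary. If $\xi=0$, apply Lemma 6.2 with $Q=F$ and with $G$ placing a very small mass at a distant point and the rest at zero. It follows that, for almost every $x$, the interval $C(x)$ is unbounded with probability at least $1-2\alpha$.

## 3. THEORETICAL RESULTS

Throughout this section, $\alpha,\xi\in(0,1/2)$. The assumptions are as follows.

**Assumption 1:** The data are $n$ independent observations from (1.1), where $X\in[0,1]$, $g$ is Borel measurable, $\varepsilon$ is independent of $X$, and $F\in\mathcal F_M$.

**Assumption 2:** (i) $X$ has a density that is bounded away from zero and infinity on $[0,1]$. (ii) The density $f$ of $F$ is continuous and positive at zero.

Assumption 2 concerns only the distribution at which length is evaluated. It is not used for coverage.

Competing bands may be randomized and may depend on $P_X$. Their endpoints are jointly measurable in $x$ and the data. Write $|C(x)|$ for length and $L(C)=\sup_x|C(x)|$. We take such suprema to be measurable.

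### 3.1 Coverage Probability

**Theorem 3.1:** Let Assumption 1 hold and $n\ge2B$. For any pilot estimator, there is a nonrandom set $\mathcal R$ with $P_X(\mathcal R)\ge1-\xi$ such that

$$P_{g,F}[g(x)\in\hat C(x)\text{ for all }x\in\mathcal R]\ge1-\alpha .$$

In particular, $\hat C$ is honest. ∎

The set $\mathcal R$ may depend on $n$ and on the distribution of the data. Coverage on it is simultaneous. The lower bounds below require only the weaker, pointwise property (1.2).

### 3.2 When an Honest Band Can Shrink

Define the set of admissible factors of $F$ by

$$\mathcal D(F)=\{G:\ G*Q=F\text{ for some }Q\in\mathcal F_M\}.$$

It contains the point mass $\delta_0$. Under Assumption 2(ii), the $\tau$ quantile of $F$ is unique, so $\mathcal D(F)$ contains no other point mass.

Call $F$ *$M$-indecomposable* if $\mathcal D(F)=\{\delta_0\}$. Two factors can be translated in opposite directions without changing their convolution. Under Assumption 2(ii), the definition therefore says that $F$ is not the convolution of a nondegenerate distribution and a density bounded by $M$.

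Let $\lambda_\zeta(G)$ be the infimum of the lengths of closed intervals that have $G$-probability at least $1-\zeta$. Define

$$\Lambda(F)=\sup_{G\in\mathcal D(F)}b(G)-\inf_{G\in\mathcal D(F)}a(G).$$

**Theorem 3.2:** Let Assumptions 1 and 2 hold.

(i) For every $n$, honest band $C$, $G\in\mathcal D(F)$, and $\zeta\in(\xi,1)$,

$$P_X\{x:\ P_{g,F}[\,|C(x)|\ge\lambda_\zeta(G)\,]\ge1-2\alpha\}\ge1-\xi/\zeta .$$

(ii) If $g$ is continuous, then $L(\hat C)\le\Lambda(F)+o_p(1)$. ∎

**Corollary 3.3:** Let Assumptions 1 and 2 hold, and let $g$ be continuous. The following are equivalent.

(a) For every $\xi\in(0,1/2)$, some sequence of honest bands satisfies $L(C_n)\to^p0$ under $(g,F)$.

(b) For every $\xi\in(0,1/2)$, $L(\hat C)\to^p0$ under $(g,F)$.

(c) $F$ is $M$-indecomposable. ∎

### 3.3 Rates of Convergence

Let $\mathcal C$ be the set of twice continuously differentiable densities $f$ such that $F(0)=\tau$, $f(0)>0$, $\|f\|<M$, and $f,f',f''$ vanish at infinity. Every member satisfies HK's assumption on the error density. Give $\mathcal C$ the metric induced by the norm

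$$\int|f|+\|f\|+\|f'\|+\|f''\| .$$

It is an open subset of a complete metric space and therefore a Baire space. For $2<k\le3$, let $\mathcal C_k$ consist of the compactly supported members of $\mathcal C$ whose second derivative is Hölder continuous with exponent $k-2$.

**Theorem 3.4:** (i) The $M$-indecomposable members of $\mathcal C$ form a dense $G_\delta$ subset of $\mathcal C$.

(ii) For each $k\in(2,3]$, there is a set $\mathcal E_k\subset\mathcal C_k$ that is dense in $\mathcal C$ and has the following property. Let Assumptions 1 and 2 hold with $f\in\mathcal E_k$. Use any pilot estimator for which $\|\hat g_1-g\|=O_p(r_n)$, where $r_n\to0$. Then

$$L(\hat C)=O_p\left[r_n+\left(\frac{\log^5n}{n}\right)^{1/k}\right].$$

If $g''$ is bounded, the pilot of Step 1 has $r_n=(\log n/n)^{2/5}$. ∎

The band uses neither $k$ nor the fact that $f\in\mathcal E_k$. The next theorem shows that the exponent $1/k$ cannot be improved. Define

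$$\omega(\delta)=\int|f(y+3\delta)-3f(y+2\delta)+3f(y+\delta)-f(y)|\,dy .$$

Say that $f$ has *$L_1$ smoothness $k$* if $\omega(\delta)=O(\delta^k)$ as $\delta\to0$. This holds for every $f\in\mathcal C_k$.

**Theorem 3.5:** Let Assumptions 1 and 2 hold. Let $f$ be uniformly continuous with $\|f\|<M$ and $L_1$ smoothness $k\in(0,3]$. For each $\zeta\in(\xi,1/2)$ and $\eta>0$, there is a $c>0$ such that, for all large $n$, every honest band satisfies

$$P_X\{x:\ P_{g,F}[\,|C(x)|\ge cn^{-1/k}\,]\ge1-2\alpha-\eta\}\ge1-\xi/\zeta .\qquad∎$$

Suppose that $g''$ is bounded. If $k<5/2$, then $\hat C$ has length $O_p[(\log n/n)^{2/5}]$ at every $f\in\mathcal E_k$. If $5/2\le k\le3$, its length at these densities is within a power of $\log n$ of the lower bound. If $k>5/2$, no honest band attains the exponent $2/5$ at any $f\in\mathcal C_k$, even when $g$ is constant.

## 4. EXAMPLES

### 4.1 Normal Errors

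HK's experiments use $F=N(\mu,1)$ with $\mu=-\Phi^{-1}(\tau)$. Let $M>(2\pi)^{-1/2}$. Cramér's (1936) theorem states that every convolution factor of a normal distribution is normal or degenerate. Hence

$$\mathcal D(F)=\{N[(1-s)\mu,\ 1-s^2]:\ (2\pi M^2)^{-1/2}\le s\le1\}.$$

Apply Theorem 3.2(i) with the smallest $s$, and let $\zeta\downarrow\xi$. At every sample size, every honest band has $L(C)\ge\ell^*$ with probability at least $1-2\alpha$, where

$$\ell^*=2\,\Phi^{-1}(1-\xi/2)\left(1-\frac1{2\pi M^2}\right)^{1/2}.$$

If $\tau=1/2$, then $\Lambda(F)=\ell^*$. By Theorem 3.2(ii), $\ell^*$ is then the smallest constant $\ell$ for which an honest band can satisfy $L(C_n)\le\ell+o_p(1)$ at a continuous $g$.

For example, take $\xi=0.05$ and $M=0.44$, which exceeds the maximum of the density by about ten percent. Then $\ell^*\approx1.65$. The average widths that HK report for $\tau=1/2$ and $n=1000$ range from $0.41$ to $0.74$.

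The alternatives behind this lower bound have normal errors and differ from $g$ by infinitely differentiable functions. Requiring coverage only under HK's qualitative smoothness conditions therefore does not remove the bound at a smooth $g$. This does not conflict with an asymptotic statement for fixed $g$.

### 4.2 An Analytic Density at Which the Band Shrinks

Let $\phi$ be the standard normal density. The density $y^2\phi(y)$ is a classical example of one that is not a convolution of two nondegenerate distributions (Lukacs 1970). Let $\tau\ne1/2$, translate this density so that its $\tau$ quantile is zero, and take $M\ge0.3$. By Corollary 3.3, $L(\hat C)\to^p0$ at every continuous $g$, however large $M$ is. We do not know the rate in this example.

## 5. CONCLUSIONS

Given a bound on the error density, HK's form of coverage can be guaranteed in finite samples with no condition on the quantile function. Under Assumption 2, and at a continuous $g$, the resulting band can shrink for every $\xi$ exactly when the error distribution is $M$-indecomposable. When $g''$ is bounded, the exponent $2/5$ is attainable up to logarithms at some member of $\mathcal C_k$ exactly when $k\le5/2$.

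These results identify what is possible and are not a proposal for routine use. We have not given an algorithm for the optimization in Step 4. The convergence of the length is also not uniform over $F$, and it cannot be. Convolving any member of $\mathcal C$ with a narrow normal density and recentering gives a nearby member at which no honest band shrinks. The best exponent for densities smoother than $k=3$ remains open.

## 6. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

The symbols $K,K_0,K_1,\dots$ denote finite constants that do not depend on $n$. Total variation distance is denoted by $\mathrm{TV}$ and weak convergence by $\Rightarrow$.

### 6.1 The Pilot Estimator and Proof of Theorem 3.1

**Lemma 6.1:** Let Assumptions 1 and 2 hold. The pilot of Step 1 satisfies $\|\hat g_1-g\|\to^p0$ if $g$ is continuous. It satisfies $\|\hat g_1-g\|=O_p(h^2)$ if $g''$ is bounded.

*Proof:* Let $\rho$ be $h^2$ plus the largest error of the best uniform linear approximation to $g$ on any of the intervals. Then $\rho\to0$ in the first case and $\rho=O(h^2)$ in the second. On each interval, fix a rational line $\ell$ within $\rho$ of $g$.

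The function $t\mapsto S_I(g+t)+\tau$ is the empirical distribution function of the errors in $I$. With probability approaching one, every third contains at least $nh/K$ observations. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound then give, with probability approaching one,

$$\max_I\sup_t|S_I(g+t)+\tau-F(t)|\le K_0h^2 .$$

Work on this event. Because $S_I$ is nondecreasing in its argument, $|S_I(\ell)|\le K_1\rho$ with $K_1=M+K_0$. The fitted line satisfies the same bound. By Assumption 2(ii), there is a $K_2$ such that, for large $n$,

$$S_I(g+K_2\rho)>K_1\rho\qquad\text{and}\qquad S_I(g-K_2\rho)<-K_1\rho .$$

The fitted line is therefore within $K_2\rho$ of $g$ somewhere in each third. Its difference from $\ell$ is linear and is at most $(K_2+1)\rho$ in absolute value at a point of each outer third. That difference is thus at most $3(K_2+1)\rho$ on the whole interval. Q.E.D.

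*Proof of Theorem 3.1:* Given the pilots, the residuals are a random sample from $H=G_1*F$, where $G_1$ is the distribution of $(g-\hat g_1)(X)$. Kullback–Leibler divergence dominates squared Hellinger distance, so the binomial Chernoff bound gives

$$P\left[\left|\sqrt{\hat H(A)}-\sqrt{H(A)}\right|>t\right]\le2e^{-n_0t^2}.$$

By a union bound,

$$P[(G_1,F)\text{ is feasible}]\ge1-\alpha/(2n). \tag{6.1}$$

Let $\hat g_0$ be a further, independent copy of the pilot. The $B$ distances $\|\hat g_i-\hat g_1\|$, $i=0,2,\dots,B$, are exchangeable. Hence $P(\|\hat g_0-\hat g_1\|>D)\le1/B$. By Fubini's theorem, there is a nonrandom function $\bar g$ such that

$$P(\|\bar g-\hat g_1\|>D)\le\alpha/2. \tag{6.2}$$

Let $\bar G$ be the distribution of $(g-\bar g)(X)$, and set

$$\mathcal R=\{x:\ a(\bar G)\le g(x)-\bar g(x)\le b(\bar G)\}.$$

This set is nonrandom, and $P_X(\mathcal R)\ge1-\xi$.

By (6.1) and (6.2), with probability at least $1-\alpha$, the pair $(G_1,F)$ is feasible and $\|\bar g-\hat g_1\|\le D$. On this event, $a(\bar G)\ge a(G_1)-D\ge\hat a-D$. Similarly, $b(\bar G)\le\hat b+D$. It follows that

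$$\hat a-2D\le g(x)-\hat g_1(x)\le\hat b+2D$$

for every $x\in\mathcal R$. Q.E.D.

### 6.2 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma 6.2:** Let $X$ have a density bounded by $\bar p$, and let $0\le\xi<\zeta<1$. Let $G$, $Q$, and $F$ be distributions. Suppose that $C$ satisfies (1.2) at $(g+\gamma,Q)$ for every infinitely differentiable $\gamma$. Then

$$P_{g,F}[\,|C(x)|\ge\lambda_\zeta(G)\,]\ge1-2\alpha-n\,\mathrm{TV}(G*Q,F)$$

for all $x$ in a set of $P_X$-probability at least $1-\xi/\zeta$.

*Proof:* Let $P^*$ be the distribution of a sample with regression function $g$ and error distribution $G*Q$. Define

$$p(x,v)=P^*[g(x)+v\in C(x)].$$

We first prove that

$$(P_X\times G)\{(x,v):p(x,v)<1-\alpha\}\le\xi. \tag{6.3}$$

Keep $n$ fixed, and divide $[0,1]$ into $N$ equal cells. Let $\chi_j$ be infinitely differentiable, supported in cell $j$, and equal to one on all but a fraction $1/N$ of that cell. For $\mathbf u\in\mathbb R^N$, set $\gamma_{\mathbf u}=\sum_ju_j\chi_j$ and

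$$p_N(x,v,\mathbf u)=P_{g+\gamma_{\mathbf u},Q}[g(x)+v\in C(x)].$$

Let $\mathbf U$ have independent coordinates with distribution $G$.

Changing $u_j$ affects the data only if some $X_i$ falls in cell $j$. It therefore changes $p_N$ by at most $n\bar p/N$. By the Efron–Stein inequality,

$$\operatorname{Var}p_N(x,v,\mathbf U)\le n^2\bar p^2/N .$$

If the $X_i$ fall in distinct cells, at points where the corresponding $\chi_j$ equal one, then the $\gamma_{\mathbf U}(X_i)$ are conditionally independent with distribution $G$. Therefore

$$|Ep_N(x,v,\mathbf U)-p(x,v)|\le(n^2+n)\bar p/N .$$

Both bounds are uniform in $(x,v)$.

Draw $X_0\sim P_X$ independently of $\mathbf U$, and let $U_0$ be the coordinate of $\mathbf U$ for the cell that contains $X_0$. Then $(X_0,U_0)\sim P_X\times G$. Replacing that coordinate of $\mathbf U$ by a fresh draw gives a vector independent of $(X_0,U_0)$, and changes $p_N(X_0,U_0,\cdot)$ by at most $n\bar p/N$. Thus, as $N\to\infty$,

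$$p_N(X_0,U_0,\mathbf U)-p(X_0,U_0)\to^p0 .$$

By hypothesis,

$$P[p_N(X_0,\gamma_{\mathbf U}(X_0),\mathbf U)<1-\alpha]\le\xi .$$

Also, $\gamma_{\mathbf U}(X_0)=U_0$ with probability approaching one. Hence $(P_X\times G)\{p<1-\alpha-\epsilon\}\le\xi$ for every $\epsilon>0$, which gives (6.3).

Let $A_x=\{v:p(x,v)\ge1-\alpha\}$. By (6.3) and Markov's inequality, $G(A_x)\ge1-\zeta$ on a set of $P_X$-probability at least $1-\xi/\zeta$. For such $x$, the diameter of $A_x$ is at least $\lambda_\zeta(G)$. For any $v,v'\in A_x$, the interval $C(x)$ contains both $g(x)+v$ and $g(x)+v'$ with $P^*$-probability at least $1-2\alpha$. Letting $|v-v'|$ increase to the diameter gives

$$P^*[\,|C(x)|\ge\lambda_\zeta(G)\,]\ge1-2\alpha .$$

Finally, $\mathrm{TV}(P^*,P_{g,F})\le n\,\mathrm{TV}(G*Q,F)$. Q.E.D.

**Lemma 6.3:** Suppose that $Q_n\in\mathcal F_M$ and $G_n*Q_n\Rightarrow F$. Every subsequence has a further subsequence along which $G_n\Rightarrow G$ and $Q_n\Rightarrow Q$, where $Q\in\mathcal F_M$ and $G*Q=F$.

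*Proof:* Because $Q_n(0)=\tau$,

$$(1-\tau)G_n(t,\infty)\le(G_n*Q_n)(t,\infty),\qquad \tau G_n(-\infty,-t)\le(G_n*Q_n)(-\infty,-t).$$

Thus $\{G_n\}$ is tight. So is $\{Q_n\}$, because a difference of two tight sequences of random variables is tight. The set $\mathcal F_M$ consists of the $M$-Lipschitz distribution functions that equal $\tau$ at zero, so it is weakly closed. Convolution is weakly continuous. Q.E.D.

*Proof of Theorem 3.2:* Part (i) is Lemma 6.2 with $G*Q=F$.

For part (ii), Lemma 6.1 and (6.1) provide constants $r_n\to0$ such that the event

$$\Omega_n=\{\max_i\|\hat g_i-g\|\le r_n\text{ and }(G_1,F)\text{ is feasible}\}$$

has probability approaching one. On $\Omega_n$, we have $D\le2r_n$, the distribution $G_1$ is supported in $[-r_n,r_n]$, and every feasible pair satisfies

$$\left|\sqrt{(G*Q)(A)}-\sqrt{H(A)}\right|\le2t_n;\qquad A\in\mathcal A. \tag{6.4}$$

For each $n$, choose any outcome in $\Omega_n$ and any feasible pair $(G_n,Q_n)$. By (6.4), the distribution functions of $G_n*Q_n$ converge to $F$ at every dyadic rational. Lemma 6.3 therefore applies.

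By the portmanteau theorem for closed half-lines, $a(\cdot)$ is lower semicontinuous and $b(\cdot)$ is upper semicontinuous. Hence

$$\liminf_n a(G_n)\ge\inf_{\mathcal D(F)}a,\qquad \limsup_n b(G_n)\le\sup_{\mathcal D(F)}b .$$

The choices were arbitrary. Thus $L(\hat C)=\hat b-\hat a+4D\le\Lambda(F)+o(1)$ uniformly on $\Omega_n$. Q.E.D.

*Proof of Corollary 3.3:* If (c) holds, then $\Lambda(F)=0$, which gives (b). Theorem 3.1 shows that (b) implies (a).

If (c) fails, then $\mathcal D(F)$ contains a nondegenerate $G$. For a sufficiently small $\zeta>0$, $\lambda_\zeta(G)>0$. Theorem 3.2(i) with $\xi<\zeta$ shows that (a) fails. Q.E.D.

### 6.3 Proof of Theorem 3.4

The proof has five steps. Steps 1 and 2 construct the densities and prove part (i). Steps 3 and 4 show, one scale at a time, that every feasible $G$ is concentrated near its median. Step 5 locates the median.

**Step 1: Construction.** Infinitely differentiable, compactly supported densities are dense in $\mathcal C$. To see this, apply a smooth cutoff, mollify, normalize, and translate to restore the $\tau$ quantile. The translation tends to zero because the original density is positive at zero.

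Fix such a density $f_0$, and let $y^*$ exceed the right endpoint of its support by 2. Set $s_j=2^{-j}$. Let $y_j$ be a multiple of $s_j$ nearest to $y^*-1/j$, and let $N_j=[y_j,y_{j+1})$. For large $j$, the length $|N_j|$ is of order $j^{-2}$. Choose $j_0\ge3$ so large that

$$s_{j_0}<1/M\qquad\text{and}\qquad |N_j|\ge200s_j\quad\text{for all }j>j_0 .$$

For $j>j_0$, a *tooth of level $j$* is an interval $[16is_j,(16i+1)s_j]$, with $i$ an integer, that lies in the middle third of $N_j$. Let $T_j$ be the union of these teeth.

Let $S_1$ be the union of the support of $f_0$, all the $T_j$, and $\{y^*\}$. Let $S_0$ be a closed interval of length $s_{j_0}$ to the left of $S_1$, at a distance greater than the diameter of $S_1$.

Fix an infinitely differentiable density $\psi$ that is positive exactly on $(0,1)$. Define a density $\varphi$ as follows.

- On $S_0$, it is a rescaled copy of $\psi$ with mass $\tau$.
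- On each tooth $[y,y+s_j]$, it equals $\kappa s_j^k\psi[(\cdot-y)/s_j]$. The constant $\kappa$ makes the total mass of the teeth $1-\tau$.
- Elsewhere it is zero.

The series over the teeth converges uniformly together with its first two derivatives. The second derivatives of its terms have disjoint supports and a common Hölder constant of exponent $k-2$. Hence $\varphi''$ is Hölder continuous with that exponent.

For small $\epsilon>0$, the density $f=(1-\epsilon)f_0+\epsilon\varphi$ belongs to $\mathcal C_k$. It converges to $f_0$ as $\epsilon\to0$. Let $\mathcal E_k$ be the set of all members of $\mathcal C_k$ obtained in this way. It is dense in $\mathcal C$. For each member, the support is $S_0\cup S_1$, and

$$m_j\equiv F(T_j)\asymp j^{-2}2^{-jk}. \tag{6.5}$$

**Step 2: Indecomposability.** Let $f\in\mathcal E_k$, and suppose that $F=G*Q$ with $Q\in\mathcal F_M$. The supports $A_G$ and $A_Q$ are compact, and $A_G+A_Q=S_0\cup S_1$.

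For this paragraph, translate the three supports so that each has minimum zero. Then $A_G$ and $A_Q$ are subsets of $S_0\cup S_1$. They cannot both meet $S_1$, because $2\min S_1>\max S_1$. The set $A_Q$ cannot lie in $S_0$, because $s_{j_0}<1/M$. Therefore $\operatorname{diam}A_G\le s_{j_0}$.

Now suppose that $\operatorname{diam}A_G\le s_{j-1}$ for some $j>j_0$. For some $e\in A_Q$, the set $A_G+e$ meets a tooth of level $j$. That tooth is farther than $s_{j-1}$ from the rest of the support of $F$, so it contains $A_G+e$. Thus $\operatorname{diam}A_G\le s_j$. By induction, $G$ is a point mass. Hence $F$ is $M$-indecomposable.

By Lemma 6.3, the function

$$f\mapsto\sup_{G\in\mathcal D(F)}\int\min(|u|,1)\,dG(u)$$

is upper semicontinuous on $\mathcal C$. Its zero set is therefore a $G_\delta$. That set consists of the $M$-indecomposable densities and contains $\mathcal E_k$. This proves part (i).

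**Step 3: Consequences of feasibility.** Fix $f\in\mathcal E_k$. Multiplying $r_n$ by a large constant makes $\liminf P(\Omega_n)$ arbitrarily close to one. It thus suffices to prove a deterministic bound on $\Omega_n$. All bounds below are uniform over outcomes in $\Omega_n$ and feasible pairs $(G,Q)$, and hold for large $n$.

Set

$$\rho_n=2r_n+(\log^5n/n)^{1/k},\qquad \pi_n=8t_n^2 .$$

Let $J$ be the largest integer with $s_J\ge\rho_n$. Then $J\to\infty$ and $J=O(\log n)$. By (6.5),

$$\max_{j_0<j\le J}\frac{j\pi_n}{m_j}=O(1/\log n). \tag{6.6}$$

Write $\tilde H=G*Q$. By (6.4),

$$H(A)/2-\pi_n\le\tilde H(A)\le2H(A)+\pi_n;\qquad A\in\mathcal A. \tag{6.7}$$

Let $c$ be a median of $G$. Let $V$ and $W$ be independent, with $V+c\sim G$ and $W-c\sim Q$. Then $V$ has median zero and $V+W\sim\tilde H$. As in the proof of Theorem 3.2, Lemma 6.3 and Step 2 show that $c\to0$ and that the distribution of $W$ converges weakly to $F$.

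Set $w_j=2s_j$ and $q_j=P(|V|>w_j)$. Fix a dyadic rational $y\in(y^*,y^*+w_{j_0}/2)$. For large $n$, $H[y,\infty)=0$. Hence

$$P(V>w_{j_0})\,P(W>y^*-w_{j_0}/2)\le\tilde H[y,\infty)\le\pi_n .$$

The second factor on the left is bounded away from zero, by weak convergence. The same argument applies at the left end of the support. Therefore

$$q_{j_0}\le K_0\pi_n. \tag{6.8}$$

Let $j_0<j\le J$. Obtain $T_j^+$ by extending each tooth of level $j$ by $s_j/2$ at both ends. The extended teeth have length $w_j$ and are separated by gaps of length $14s_j$. They lie farther than $w_{j-1}$ from both ends of $N_j$.

Let $N_j^+=[y_j-w_{j-1},\,y_{j+1}+w_{j-1}]$. Apart from $T_j$, the support of $F$ is farther than $s_j$ from $N_j^+$. Because $r_n\le s_j/2$,

$$H(N_j^+\setminus T_j^+)=0,\qquad H(T_j^+)\ge m_j,\qquad H[y_j,\infty)\le\sum_{i\ge j}m_i .$$

The sets $T_j^+$ and $[y_j,\infty)$ belong to $\mathcal A$. Up to finitely many points, $N_j^+\setminus T_j^+$ is the union of three members of $\mathcal A$: two end intervals and the set of gaps. Thus (6.5)–(6.7) give

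$$\tilde H(N_j^+\setminus T_j^+)\le3\pi_n,\qquad \tilde H(T_j^+)\ge m_j/2-\pi_n, \tag{6.9}$$

and, because $P(V\ge0)\ge1/2$,

$$P(W\ge y_j)\le2\tilde H[y_j,\infty)\le K_1m_j. \tag{6.10}$$

**Step 4: Induction over scales.** We prove that

$$q_j\le K_0\pi_n+12\pi_n\sum_{j_0<i\le j}m_i^{-1};\qquad j_0\le j\le J. \tag{6.11}$$

For $j>j_0$, (6.5) shows that the right-hand side is at most $K_2\pi_n/m_j$, where $K_2$ does not depend on $j$. By (6.6), it tends to zero uniformly over $j\le J$.

The case $j=j_0$ is (6.8). Suppose that (6.11) holds at all levels below $j$.

We first show that $W$ has enough mass in $N_j$. If $V+W\in T_j^+$ and $W\notin N_j$, then one of the following occurs:

- $W<y_{j_0+1}$ and $|V|>w_{j_0}$;
- $W\in N_i$ and $|V|>w_i$, for some $i$ with $j_0<i<j$;
- $W\ge y_{j+1}$ and $|V|>w_{j-1}$.

By independence, (6.9), (6.10), and the induction hypothesis,

$$\begin{aligned}
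m_j/2-\pi_n&\le P(W\in N_j)+q_{j_0}+K_1\sum_{j_0<i<j}m_iq_i+K_1m_jq_{j-1}\\
&\le P(W\in N_j)+K_3j\pi_n ,
\end{aligned}$$

where $K_3$ does not depend on $j$. By (6.6), once $n$ exceeds a threshold that does not depend on $j$,

$$P(W\in N_j)\ge m_j/4. \tag{6.12}$$

Next fix $y\in N_j$. The window $[y-w_{j-1},y+w_{j-1}]$ lies in $N_j^+$ and has length $8s_j$. It therefore meets at most one extended tooth.

If $y$ lies in an extended tooth, then $y+V\in N_j^+\setminus T_j^+$ whenever $w_j<|V|\le w_{j-1}$. Otherwise, one of the two closed halves of the window misses $T_j^+$. Because $V$ has median zero, $y+V$ falls in that half with probability at least $1/2-q_{j-1}\ge1/4$. In either case,

$$P(y+V\in N_j^+\setminus T_j^+)\ge\min(1/4,\ q_j-q_{j-1}).$$

Integrate over the distribution of $W$ on $N_j$. By (6.9) and (6.12),

$$\frac{m_j}{4}\min(1/4,\ q_j-q_{j-1})\le3\pi_n .$$

By (6.6), $m_j/16>3\pi_n$, so the minimum is not $1/4$. Hence $q_j\le q_{j-1}+12\pi_n/m_j$. This proves (6.11).

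**Step 5: Locating the median.** It follows from (6.5), (6.6), and (6.11) that

$$\begin{aligned}
E\min(|V|,1)&\le w_J+\sum_{j_0<j\le J}w_{j-1}q_j+q_{j_0}\\
&\le w_J+K\pi_nJ^22^{J(k-1)}=O(\rho_n).
\end{aligned}$$

The distribution function $Q$ is $M$-Lipschitz and $Q(0)=\tau$. Therefore

$$|\tilde H(c)-\tau|=|EQ(-V)-Q(0)|=O(\rho_n).$$

By (6.4), the distribution functions $\tilde H$ and $H$ differ by at most $4t_n$ on $\Gamma$. Both are $M$-Lipschitz, and $\|H-F\|\le Mr_n$. Because $k>2$, we have $t_n+1/n=O(\rho_n)$. Hence $|F(c)-\tau|=O(\rho_n)$. Since $c\to0$ and $f(0)>0$, it follows that $c=O(\rho_n)$.

Finally, $q_J<\xi/2$ for large $n$, so $a(G)$ and $b(G)$ lie in $[c-w_J,c+w_J]$. Thus $\hat b-\hat a+4D=O(\rho_n)$ on $\Omega_n$. The last assertion of part (ii) follows from Lemma 6.1. Q.E.D.

### 6.4 Proof of Theorem 3.5

We approximately remove a two-point factor from $F$. The natural candidate for the remaining density can be negative near the zeros of $f$. The following inequality bounds its negative part.

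**Lemma 6.4:** Let $\{z_i:i\in\mathbb Z\}$ be nonnegative and summable, and let $d_i=z_{i+1}-2z_i+z_{i-1}$. Then

$$\sum_i(d_i/2-z_i)_+\le\sum_i|d_{i+1}-d_i| .$$

*Proof:* Only indices with $d_i>0$ contribute to the left-hand side. Consider a maximal run of consecutive such indices, and let $d^*$ be the largest $d_i$ in it. Take any finite block of consecutive indices in the run, and let $i_0$ minimize $z_i$ on the block. For $i>i_0$ in the block,

$$z_i\ge z_i-z_{i-1}\ge\sum_{i_0<l<i}d_l .$$

If $i$ is the last contributing index to the right of $i_0$, then $z_i<d^*/2$. The total contribution from the right of $i_0$ is therefore at most $d^*/4+d^*/2$. The same bound holds on the left, and $i_0$ contributes at most $d^*/2$. Thus every finite block, and hence the whole run, contributes at most $2d^*$.

At each end of the run, $d_i$ either becomes nonpositive or tends to zero. The increments $|d_{i+1}-d_i|$ that involve an index of the run therefore sum to at least $2d^*$. Different runs involve different increments. Q.E.D.

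*Proof of Theorem 3.5:* Let $G$ place mass $1/2$ at each of $\pm\delta$. Define

$$\Delta f(y)=f(y+\delta)-2f(y)+f(y-\delta),\qquad f_1=f-\Delta f/2 .$$

Then $\int f_1=1$ and $G*f_1=f-\Delta^2f/4$. Also, $\int|\Delta^2f|\le2\omega(\delta)$.

For almost every $y\in[0,\delta)$, the sequence $z_i=f(y+i\delta)$ is summable. Apply Lemma 6.4 and integrate over $y$ to obtain

$$\int(f_1)_-\le\omega(\delta).$$

Let $Q$ have density $(f_1)_+/\int(f_1)_+$. Its $L_1$ distance from $f_1$ is at most $2\omega(\delta)$. Consequently,

$$\mathrm{TV}(G*Q,F)\le\tfrac12\left[2\omega(\delta)+\tfrac12\omega(\delta)\right]\le2\omega(\delta).$$

The density of $Q$ is at most $\|f\|+\|\Delta f\|/2$. By uniform continuity, this is below $M$ for small $\delta$. Translate $Q$ so that it belongs to $\mathcal F_M$, and translate $G$ in the opposite direction. The convolution is unchanged, and $\lambda_\zeta(G)=2\delta$ because $\zeta<1/2$.

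Take $\delta=cn^{-1/k}/2$, with $c$ small enough that $2n\omega(\delta)\le\eta$ for all large $n$. The theorem now follows from Lemma 6.2. Q.E.D.
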